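# Sidney Decompositions, Separators and Single Machine Scheduling with Perturbed Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a smoothed analysis of Sidney's decomposition for the problem $1|prec|\sum_j w_jC_j$. In the worst case the decomposition leaves the whole instance in one block, and a schedule consistent with it may cost almost twice the optimum. We show that noise in the weights removes both defects when the precedence graph is planar, or excludes any fixed minor, and no job has both many predecessors and many successors.

On the structural side, let the processing times be within a fixed ratio, and let the nonzero weights be independent with bounded densities on $[0,1]$. Then, in expectation, all but $\varepsilon n$ of the weighted jobs lie in blocks whose size is bounded independently of the number $n$ of jobs. If a fixed fraction of the jobs is weighted, even the *worst* consistent schedule has expected ratio $1+o(1)$.

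On the algorithmic side, let each job be comparable with a bounded number of others. Take nonzero base weights within a fixed ratio and multiply them by independent lognormal factors of fixed strength $\sigma\le1$. Then, for arbitrary processing times, the decomposition yields an *exactly* optimal schedule in time $2^{O(n^{1-c\sigma^2})}$ with high probability.

Finally, dimension matters. On a three-dimensional grid with bounded densities, one block can contain almost all weighted jobs, and the ratio can be arbitrarily close to 2.

*Subject classifications:* Production/scheduling, sequencing: single machine, smoothed analysis. Networks/graphs, flow algorithms: parametric minimum cuts, separators. Probability: random fields.

## 1 Introduction

In the problem $1|prec|\sum_j w_jC_j$, one machine must process a set $N$ of $n$ jobs, one at a time and without interruption. Job $j$ takes time $p_j>0$ and has weight $w_j\ge0$. The order of the jobs must respect an acyclic digraph $G=(N,\mathcal A)$, and its cost is the weighted sum of the completion times. (Section 2 collects the definitions.)

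The problem is strongly NP-hard (Lawler 1978). Sidney (1975) showed how to cut an instance into blocks that can be sequenced separately without loss of optimality. Margot, Queyranne and Wang (2003) obtain all blocks from one run of the parametric flow algorithm of Gallo, Grigoriadis and Tarjan (1989). They proved, as did Chekuri and Motwani (1999), that any feasible order inside the blocks costs at most twice the optimum. Under a variant of the Unique Games Conjecture, no polynomial algorithm has a smaller constant ratio (Bansal and Khot 2009).

The value of the method depends on how finely an instance decomposes, a question that Margot, Queyranne and Wang examined by experiment. We study it by smoothed analysis (Spielman and Teng 2004, Beier and Vöcking 2006). An adversary chooses the graph, the processing times and the approximate weights, and the weights are then perturbed at random. Can the adversary keep a large block together? Noise breaks ties, but a block is held together by strict inequalities, so breaking ties is not enough. The answer depends on the geometry of $G$.

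In Section 4, $G$ excludes a fixed minor, no job has both many predecessors and many successors, and the processing times are within a fixed ratio. Each weight is either zero or has a density at most $\phi$ on $[0,1]$. We prove that the expected number of weighted jobs in blocks with more than $k$ jobs is $O(n(\phi^2/\log k)^{1/3})$. For fixed $\phi$ and total weight of order $n$, it follows that *every* consistent schedule is asymptotically optimal. It also follows that the exact completion times of almost all weighted jobs in an optimal schedule can be computed in polynomial time. The bound on block sizes extends to parametric minimum cuts in networks that exclude a fixed minor and have bounded capacity at each node.

In Section 5 we obtain a power law. Here $G$ again excludes a fixed minor, each job is comparable with a bounded number of others, and the processing times are arbitrary. Base weights in $[0,1]$ are multiplied by lognormal factors of strength $\sigma\le1$. The heaviest block then has expected weight $O(n^{1-c\sigma^2})$. When the nonzero base weights are within a fixed ratio, this gives a subexponential exact algorithm. Both sections rest on a family of test functions built from separators in Section 3.

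Section 6 shows the limits of Section 4. Its conclusion fails on a three-dimensional grid for fixed $\phi$, on a planar grid for $\phi$ of order $\log^{3/2}n$, and on trees with long chains.

**Earlier work.** Ratios below 2 are known for several classes of orders, including those of bounded degree (Ambühl et al. 2011) and interval orders (Sitters 2014). Schulz and Uhan (2011) showed that all schedules are nearly optimal for almost all 0–1 bipartite instances. There the graph is random, whereas ours is adversarial. Cutting an instance along separators is a classical route to approximation schemes (Lipton and Tarjan 1980), but it gives up optimality. We use separators only in the analysis, and the decomposition itself is exact. We know of no earlier smoothed bound on the size of Sidney blocks.

The closest ideas come from the random field Ising model. Imry and Ma (1975) predicted that noise destroys a jump in magnetization in two dimensions and not in three. For the lattice $\mathbb Z^2$, this was proved by Aizenman and Wehr (1990). It was made quantitative by Chatterjee (2018), Aizenman and Peled (2019), Ding and Xia (2021), and Dario, Harel and Peled (2024). For identically distributed Gaussian fields on $\mathbb Z^2$, Ding and Xia obtain exponential decay, which is faster than any rate proved here. Our bounds need neither a lattice nor identical distributions.

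We take from Aizenman and Peled the observation that both the cost of a boundary and the effect of the noise are proportional to the density of undecided sites. Our main tool is integration by parts against the derivative of the block levels, which Meyer and Woodroofe (2000) used for another purpose in isotonic regression. The three-dimensional example adapts the proof by Ding and Zhuang (2024) of the theorem of Imbrie (1985).

Our results do not change the worst-case ratio. They also do not cover the random graphs and discrete weights used in the experiments of Margot, Queyranne and Wang.

## 2 Basic notations and definitions

For a vector $w$ and a set $J$ we write $w(J)=\sum_{j\in J}w_j$, and $\|\cdot\|$ is the Euclidean norm. An arc $ij\in\mathcal A$ means that $i$ precedes $j$. Minors, components and adjacency refer to the underlying undirected graph. Planar graphs have no $K_5$ minor. A graph with no $K_r$ minor has $O(n)$ edges for fixed $r$ (Mader 1967).

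Let $D(j)$ consist of $j$ and all its direct and indirect predecessors. Let $U(j)$ consist of $j$ and all its successors. The *degree* and the *throughput* of the order are
$$\Delta=\max_j\max\{|D(j)|,|U(j)|\},\qquad h=\max_j\min\{|D(j)|,|U(j)|\}.$$
Every order of height two has $h=1$, whatever its degree.

A set is *initial* if no arc enters it. Put $\rho(J)=w(J)/p(J)$ and $F_\lambda(J)=w(J)-\lambda p(J)$. The initial sets that maximize $F_\lambda$ are closed under union. The largest maximizer grows when $\lambda$ decreases or when weights increase.

The *level* $x_j$ is the largest $\lambda\ge0$ for which the largest maximizer contains $j$. The *blocks* are the classes of jobs of equal level, and $B(j)$ is the block of $j$. In order of decreasing level, the blocks form the reduced Sidney decomposition of Margot, Queyranne and Wang (2003). We use the following facts from that paper and from Sidney (1975):

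- The level of a block $B$ is $\rho(B)$, and no set that is initial in $B$ has a larger ratio.
- Concatenating optimal schedules of the blocks gives an optimal schedule.
- Every Sidney decomposition refines this one, so our upper bounds apply to all of them.

An instance, or a block, is *stiff* if all its nonempty proper initial subsets have a strictly smaller ratio. A stiff block cannot be refined.

A feasible schedule without idle time is *consistent* if it processes the blocks in order. Let $z^*$ be the optimal cost, let $B^{<}$ be the union of the blocks before $B$, and put
$$LB=\sum_B w(B)\left(p(B^{<})+\tfrac12p(B)\right),\qquad UB=LB+\tfrac12\sum_Bw(B)p(B).$$

**Lemma 2.1** *We have $LB\le z^*$, and every consistent schedule costs at most $UB\le2LB$. If all $p_j\ge1$, then $LB\ge\frac12\big(\sum_j\min\{w_j,1\}\big)^2$.*

**Proof:** The first inequality is the bound of Margot, Queyranne and Wang (2003, Theorem 4.5), summed over a finest decomposition. In a consistent schedule, the jobs of $B$ finish by time $p(B^<)+p(B)$. For the last claim, replace both $w_j$ and $p_j$ in the formula for $LB$ by $\min\{w_j,1\}$. □

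**Lemma 2.2** *Let $B\subseteq N$ and $d\in\mathbb R^B$. Suppose that $d(B)=0$ and that $d(I)\le0$ for every $I$ that is initial in $B$. Then $d$ is the net inflow of a nonnegative flow on the arcs inside $B$. This flow is a sum of path flows in which the paths ending at $j$ carry $\max\{d_j,0\}$ in total, and those starting at $j$ carry $\max\{-d_j,0\}$.*

**Proof:** This is the feasibility condition for an uncapacitated transshipment, followed by path decomposition in an acyclic graph. □

## 3 Separators and Test Functions

In this section $G$ has no $K_r$ minor. Only Lemma 3.3 is used later, and a reader willing to accept it may go on to Section 4.

### 3.1 Separators with Node Costs

The first lemma is the separator theorem of Alon, Seymour and Thomas (1990) with node costs. We follow their proof. For planar graphs, see Djidjev (2000).

**Lemma 3.1** *Let $c,\pi\in\mathbb R^N_+$ be costs and masses. There is a set $X$ with $c(X)\le r^{3/2}\|c\|$ such that each component of $G-X$ has mass at most $\pi(N)/2$.*

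**Proof:** Assume $c\neq0$, put $R=\sqrt r\,\|c\|$, and suppose the lemma fails. Then for each $X$ with $c(X)\le rR$, the graph $G-X$ has a unique component $W(X)$ with more than half the mass.

A *configuration* consists of disjoint, connected, pairwise adjacent sets $J_1,\dots,J_k$ and a set $X\subseteq\bigcup_iJ_i$ such that $c(X\cap J_i)\le R$ and $W(X)\cap J_i=\emptyset$ for all $i$. Necessarily $k<r$, and $k=0$ is allowed. Choose a configuration that minimizes $|W(X)|$, and then $k$. Write $W=W(X)$, and let $A_i$ be the set of neighbors of $J_i$ in $W$. Each $A_i$ is nonempty, since otherwise we could discard $J_i$ and $X\cap J_i$.

No nonempty connected set $J\subseteq W$ with $c(J)\le R$ meets all the $A_i$. Otherwise we could add $J$ to the list and to $X$, which would shrink $W$. In particular $k\ge1$.

Take $k$ copies of $G[W]$ with the same costs. For $i<k$, join copies $i$ and $i+1$ of each node of $A_i$. By the previous paragraph, every path from $A_1$ in the first copy to $A_k$ in the last costs more than $R$. Let $\mathrm{dist}(v)$ be the least cost of a path from the first copy of $A_1$ to $v$, with both ends counted. For $0<t\le R$, the set
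$$\{v:\mathrm{dist}(v)-c_v<t\le\mathrm{dist}(v)\}$$
meets all these paths. Its cost, averaged over $t$, is at most $k\|c\|^2/R\le R$. Projecting to $W$ gives a set $Z$ with $c(Z)\le R$ such that no component of $G[W]-Z$ meets all the $A_i$.

Thus $W'=W(X\cup Z)$ misses some $A_i$. Let $J_i'$ be the component of $G-W'-\bigcup_{l\ne i}J_l$ that contains $J_i$. It also contains $A_i$. Put $X'=(X\setminus J_i)\cup(Z\cap J_i')$, so that $W(X')\supseteq W'$.

We claim that $W(X')$ misses $J_i'$. If not, follow a path in $G-X'$ from $W'$ to its first node $v$ in $J_i'$, and let $u$ be the node before $v$. Up to $u$ the path avoids $X$, so $u\in W$. Since $u$ is adjacent to $J_i'$ and is not in it, $u\in W'$. Hence $v\in X\cup Z$. As $v\in J_i'\setminus X'$, we get $v\in J_i$. So $u\in A_i\cap W'$, which is impossible.

It follows that $W(X')\subseteq W\setminus A_i$. Replacing $J_i$ by $J_i'$ and $X$ by $X'$ contradicts the choice of the configuration. □

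**Lemma 3.2** *Let $\pi\in\mathbb R_+^N$, $R>0$ and $K=4r^{3/2}$. There is a random set $X$ such that every component of $G-X$ has mass at most $R$, and the probabilities $q_j=\Pr[j\in X]$ satisfy $\|q\|\le K\sqrt{\pi(N)/R}$.*

**Proof:** Fix costs $c\ge0$, and apply Lemma 3.1 repeatedly to every component of mass above $R$. Among the components that get split, those with mass in $(2^lR,2^{l+1}R]$ are disjoint, and there are at most $\pi(N)/(2^lR)$ of them. Apply the Cauchy–Schwarz inequality for each $l\ge0$ and sum. This gives an admissible set $X$ with $c(X)\le K\sqrt{\pi(N)/R}\,\|c\|$.

Now let $q$ be the point of least norm in the convex hull of the incidence vectors of the admissible sets. Then $q(X)\ge\|q\|^2$ for every admissible $X$. Take $c=q$. □

### 3.2 Test Functions

We attach to each job $i$ a function $f_i$ that peaks at $i$, has limited total mass, and varies slowly along the arcs.

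**Lemma 3.3** *Let $a\in\mathbb R^N$ be positive, let $s>0$, and let $T\ge1$ be an integer. There are functions $f_i:N\to[0,1]$ for $i\in N$, numbers $\alpha_i(j,k)\ge0$ for adjacent $j,k$, and a vector $b\in\mathbb R_+^N$ with the following properties.*

*(i) $f_i(j)=f_j(i)\le f_i(i)$, and $\sum_ja_j^2f_i(j)\le4^Ts^2f_i(i)$.*

*(ii) The vector $(1-f_i(i))_{i\in N}$ has norm at most $K\|a\|/(sT)$.*

*(iii) For adjacent $j,k$ we have $f_i(j)-f_i(k)=\alpha_i(j,k)-\alpha_i(k,j)$, where*
$$\sum_ia_i^2\alpha_i(j,k)^2\le b_k^2\qquad\text{and}\qquad s\,\alpha_i(j,k)\le b_k.$$

*(iv) $\|b\|\le2K\|a\|/\sqrt T$.*

**Proof:** For $t=1,\dots,T$, apply Lemma 3.2 with masses $a_j^2$ and $R=4^ts^2$. This gives a random set $X_t$ whose probabilities $q^t$ satisfy $\|q^t\|\le K\|a\|/(2^ts)$.

Let $f_i^t(j)$ be the probability that $i$ and $j$ lie in the same component of $G-X_t$. Let $\alpha_i^t(j,k)$ be the probability that this happens and $k\in X_t$. Define $f_i$ and $\alpha_i$ as the averages over $t$. Then (i) is immediate, and (ii) follows from $f^t_i(i)=1-q^t_i$. The identity in (iii) holds because adjacent nodes outside $X_t$ lie in the same component.

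We have $\alpha_i^t(j,k)\le q_k^t$ and $\sum_ia_i^2\alpha_i^t(j,k)\le4^ts^2q_k^t$. Hence, for $t\le t'$,
$$\sum_ia_i^2\,\alpha_i^t(j,k)\,\alpha_i^{t'}(j,k)\le s^2\,2^{t-t'}\,(2^tq_k^t)(2^{t'}q_k^{t'}).$$
Summing over all pairs of scales gives the first bound in (iii), with
$$b_k^2=\frac{3s^2}{T^2}\sum_t(2^tq_k^t)^2.$$
The second bound holds because $(s/T)\sum_tq_k^t\le b_k$, by Cauchy–Schwarz. Finally, $\|b\|^2\le3K^2\|a\|^2/T$. □

A single scale would give $\|b\|=O(\|a\|)$, which is too weak. All our upper bounds come from the factor $1/\sqrt T$ gained by averaging over nearly orthogonal scales.

## 4 Weights with Bounded Densities

In this section the weights are independent. Each is either identically zero or has a density at most $\phi$ on $[0,1]$. In the second case we call the job *weighted*. The densities may differ from job to job, so the adversary may confine each weight to its own interval of length $1/\phi$. We assume $\phi\ge1$ and $1\le p_j\le P$. The letter $C$ denotes constants that depend only on $r$, $P$ and the throughput $h$.

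### 4.1 The Size of the Blocks

**Theorem 4.1** *Suppose $G$ has no $K_r$ minor. Let $L_k$ be the number of weighted jobs that lie in blocks with more than $k$ jobs. For every $k\ge2$,*
$$\mathbb E\,L_k\le Cn\left(\frac{\phi^2}{\log k}\right)^{1/3}.$$

**Proof:** Let $T=\lfloor\log_4(k/2P)\rfloor$. We may assume $T\ge\phi^2$, since otherwise the bound is trivial. Take the test functions of Lemma 3.3 with all $a_j=1$ and $s=1$, and put
$$g_i=f_i(i)-\sum_{j\in B(i)}\frac{p_j}{p(B(i))}f_i(j).$$
By property (i), $0\le g_i\le1$. Moreover, $g_i\ge f_i(i)/2$ when $|B(i)|>k$. With property (ii), this gives
$$L_k\le2\sum_{i\text{ weighted}}g_i+Kn/T.\tag{1}$$

Put $d_j=w_j-x_jp_j$. By Lemma 2.2, $d$ is the net inflow of a flow $y\ge0$ that stays inside the blocks. We next identify $g_i$ as a derivative.

**Lemma 4.2** *Fix all weights except $w_i$. Then $Y_i=\sum_jf_i(j)d_j$ is a continuous, piecewise affine function of $w_i$. Its derivative is $g_i$ at all but finitely many points.*

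**Proof:** The pair $(x,y)$ satisfies the optimality conditions for minimizing $\frac12\sum_jp_j(x_j-w_j/p_j)^2$ subject to $x_j\ge x_l$ for $jl\in\mathcal A$. So $x$ is a projection onto a convex cone, and it is continuous in $w$.

At each point, $x_j$ equals one of the finitely many affine functions $w(J)/p(J)$ of $w_i$. Away from the points where two distinct such functions cross, each $x_j$ is locally equal to just one of them. The blocks are then locally constant. Hence $\partial x_j/\partial w_i$ is $1/p(B(i))$ for $j\in B(i)$ and $0$ otherwise. □

Let $0<\delta\le1/2$. For a weighted job $i$, let $\Theta_i$ be the distribution function of $w_i$, so that $\Theta_i(w_i)$ is uniform on $[0,1]$. Define
$$\zeta_i=\begin{cases}1/\delta&\text{if }\Theta_i(w_i)>1-\delta,\\-1/\delta&\text{if }\Theta_i(w_i)<\delta,\\0&\text{otherwise.}\end{cases}$$
For the other jobs put $\zeta_i=0$. These variables are independent, with mean zero and variance at most $2/\delta$.

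For a weighted job, $\mathbb E[\zeta_i\mathbf 1\{w_i>t\}]=\omega(\Theta_i(t))$, where $\omega(u)=\min\{u,1-u,\delta\}/\delta$. Condition on the other weights and use Lemma 4.2. Since $\Theta_i'\le\phi$, $0\le g_i\le1$ and $\int_0^1(1-\omega)=\delta$, we get
$$\mathbb E[\zeta_iY_i]=\mathbb E\int_0^1g_i|_{w_i=t}\;\omega(\Theta_i(t))\,dt\ \ge\ \frac1\phi\,\mathbb E[g_i\,\omega(\Theta_i(w_i))]\ \ge\ \frac{\mathbb Eg_i-\delta}{\phi}.\tag{2}$$

We now bound the sum of the left-hand sides by using the flow. Put $\Phi_j=\sum_i\zeta_if_i(j)$ and $A(j,l)=\sum_i\zeta_i\alpha_i(j,l)$. By property (iii),
$$\sum_i\zeta_iY_i=\sum_jd_j\Phi_j=\sum_{jl\in\mathcal A}y_{jl}(\Phi_l-\Phi_j)\le\sum_{jl\in\mathcal A}y_{jl}\big(|A(j,l)|+|A(l,j)|\big).$$
The flow paths through a job $l$ end in $U(l)$ and start in $D(l)$. Since $0\le x_j\le1$, we have $-P\le d_j\le1$, so these paths carry at most $Ph$. The arcs incident with $l$ therefore carry at most $2Ph$ in total.

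Bound the largest $|A(j,l)|$, over the neighbors $j$ of $l$, by the square root of the sum of squares. Properties (iii) and (iv) then give
$$\mathbb E\sum_i\zeta_iY_i\le2Ph\sqrt{2/\delta}\,\sum_l\sqrt{\deg(l)}\;b_l\le2Ph\sqrt{2/\delta}\,\sqrt{2|\mathcal A|}\;\|b\|\le\frac{Cn}{\sqrt{\delta T}}.\tag{3}$$
By (1)–(3),
$$\mathbb EL_k\le2\delta n+\frac{C\phi n}{\sqrt{\delta T}}+\frac{Kn}{T}.$$
Take $\delta=\frac12(\phi^2/T)^{1/3}$. □

### 4.2 Consequences for Scheduling

**Corollary 4.3** *In the setting of Theorem 4.1, suppose $n\ge2$ and $\mathbb E\,w(N)\ge\mu n$ with $\mu>0$. Then*
$$\mathbb E\,[UB/LB]\le1+C\mu^{-2}\left(\phi^2/\log n\right)^{1/3}.$$

**Proof:** Take $k=\lceil\sqrt n\rceil$. The blocks with at most $k$ jobs contribute at most $Pkn$ to $\sum_Bw(B)p(B)$. The others contribute at most $PnL_k$. If $w(N)\ge\mu n/2$, then $LB\ge\mu^2n^2/8$ by Lemma 2.1. By Chebyshev's inequality, the opposite event has probability at most $4/(\mu n)$, and on it $UB/LB\le2$. Now apply Theorem 4.1. □

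A weighted job has expected weight at least $1/(2\phi)$. So $\mu$ can be taken constant whenever $\phi$ is fixed and a fixed fraction of the jobs is weighted. In that case the worst consistent schedule has expected ratio $1+o(1)$, and $LB$ certifies this.

The next consequence concerns the optimal schedule itself, and not only its cost.

**Corollary 4.4** *In the setting of Theorem 4.1, with $n\ge3$, a polynomial algorithm outputs a set of jobs together with their completion times in one optimal schedule. The expected number of weighted jobs left out is at most $Cn(\phi^2/\log\log n)^{1/3}$.*

**Proof:** Solve each block with at most $\lceil\log_2n\rceil$ jobs by dynamic programming over subsets. Block $B$ starts at time $p(B^<)$, whatever the order inside the other blocks. □

### 4.3 Parametric Minimum Cuts

The proof of Theorem 4.1 also applies to networks with finite capacities $u$, which need not be acyclic. Consider the problem of maximizing, over all $S\subseteq N$,
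$$w(S)-\lambda p(S)-\sum_{jl\in\mathcal A:\ j\notin S,\ l\in S}u_{jl}.$$
Call a *block* the set of nodes that leave the largest maximizer at the same real breakpoint $\lambda$.

**Theorem 4.5** *Let $w$ and $p$ be as above. Suppose the network has no $K_r$ minor and the arcs at each node have total capacity at most $h$. Then the bound of Theorem 4.1 holds for these blocks.*

**Proof:** The vector $x$ of breakpoints minimizes
$$\tfrac12\sum_jp_j(x_j-w_j/p_j)^2+\sum_{jl\in\mathcal A}u_{jl}\max\{x_l-x_j,0\}$$
(see Hochbaum 2001). It is therefore continuous in $w$. By the optimality conditions, $d_j=w_j-x_jp_j$ is the net inflow of a flow $0\le y\le u$ in which every arc between two blocks is empty or saturated.

So the level of a block $B$ is $(w(B)-\kappa)/p(B)$, where $\kappa$ comes from a finite set and is determined by the ordered partition. Lemma 4.2 then holds with the same proof. The arcs at a node carry at most $h$, so (1)–(3) hold as well. □

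For an undirected network with all $p_j=1$, the maximizers are the ground states of a ferromagnetic Ising model in the field $w-\lambda$. Suppose all nodes are weighted and $\phi$ is fixed. Then Theorem 4.5 says that the largest jump of the magnetization has expected size $o(n)$. This is a zero-temperature form of the Aizenman–Wehr theorem for graphs that exclude a fixed minor and have bounded total coupling at each node.

## 5 Lognormal Perturbations: a Power Law

In this section the processing times are arbitrary positive numbers. The weights are
$$w_j=\bar w_j\,e^{\sigma\xi_j},$$
where $0\le\bar w_j\le1$, $0<\sigma\le1$, and the $\xi_j$ are independent standard normal variables. The letters $C$ and $c$ denote positive constants that depend only on $r$ and the degree $\Delta$.

**Theorem 5.1** *Suppose $G$ has no $K_r$ minor. With $\gamma=c\sigma^2$,*
$$\mathbb E\sum_Bw(B)^2\le Cn^{2-2\gamma}.$$

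We first show that little weight has its level near any prescribed value. We then treat all values at once.

### 5.1 The Weight Near a Fixed Level

**Proposition 5.2** *There is $\beta$ with $c\sigma^2\le\beta\le1$ such that, for all $\lambda,\varepsilon>0$,*
$$\mathbb E\;w\big(\{j:\lambda e^{-\sigma\varepsilon}\le x_j<\lambda e^{\sigma\varepsilon}\}\big)\le4n\varepsilon^\beta.$$

Fix $\lambda$. Jobs with $\bar w(U(j))=0$ belong to no maximizer, so we delete them. For $z\in\mathbb R^N$, let $S(z)$ be the largest maximizer of $F_\lambda$ for the weights $\bar w_je^{\sigma z_j}$. It grows with $z$. For a positive vector $\eta$, define
$$M_j(\eta)=\mathbb E\big[w_j\,\mathbf 1\{j\in S(\xi+\eta)\setminus S(\xi-\eta)\}\big].$$
Then $M(\eta)$ grows with $\eta$, and $M_j(\eta)\le\mathbb Ew_j\le2$. The quantity to be bounded is $\sum_jM_j(\varepsilon\mathbf 1)$.

We narrow the window $\eta$ step by step, and we let its width vary from job to job. This freedom replaces the translation invariance of a lattice.

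**Lemma 5.3** *There is $\theta\in(0,1/2]$ with $\log(1/\theta)\le C/\sigma^2$ that has the following property. Let $a$ be a positive vector, let $s\ge\max_ja_j$, and put $\eta=a/s$. If $M(2\eta)\le a$, then*
$$\sum_ja_jM_j(\theta\eta)\le\|a\|^2/8.$$

**Proof:** As $t$ runs through the real line, $S(\xi-t\eta)$ shrinks from $N$ to $\emptyset$. Let $t_j$ be the largest $t$ for which it contains $j$. Call the classes of equal $t_j$ *groups*, and put
$$v_j=\bar w_je^{\sigma(\xi_j-t_j\eta_j)},\qquad d_j=v_j-\lambda p_j,\qquad I_j=\mathbf 1\{|t_j|<1\}.$$
Since $\eta_j\le1$, the numbers $v_j$ and $w_j$ are within a factor $e$ of each other when $I_j=1$. We collect three tools.

*Flows.* Let $B$ be the group with threshold $t$. Both $\{j:t_j>t\}$ and $\{j:t_j\ge t\}$ are maximizers at $t$, so $d$ satisfies the hypothesis of Lemma 2.2 on $B$. The paths ending at $j$ carry at most $v_j$. Hence, for every vector $\Phi$,
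$$\Big|\sum_{j\in B}d_j\Phi_j\Big|\le\sum_{j\in B}v_j\max_{k\in D(j)}|\Phi_j-\Phi_k|.\tag{4}$$

*Derivatives.* By the monotonicity of $S$,
$$|t_j(\xi)-t_j(\xi')|\le\max_i|\xi_i-\xi_i'|/\eta_i.\tag{5}$$
The threshold of a group $B$ solves the equation $d(B)=0$. So each $t_j$ always equals one of finitely many nonconstant analytic functions of $\xi$. Outside a closed null set, distinct functions of this family take distinct values, and the groups are locally constant.

Let $B$ be the group of $i$ and put $H_B=\sum_{j\in B}v_j\eta_j$. Implicit differentiation gives, almost everywhere,
$$\frac{\partial t_j}{\partial\xi_i}=\frac{v_i}{H_B},\qquad\frac{\partial v_j}{\partial\xi_i}=\sigma v_j\Big(\mathbf 1\{j=i\}-\frac{\eta_jv_i}{H_B}\Big)\qquad(j\in B).\tag{6}$$
Both derivatives vanish for $j\notin B$. Also, no $t_j$ takes a given value with positive probability.

*Shifts.* We have $\mathbb E[I_jv_j]\le3a_j$. We claim that if $\|z\|\le u$ and $|z_i|\le u\eta_i$ for all $i$, then
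$$\mathbb E\big[I_jv_j\,|z\cdot\xi|\big]\le25\,u\,a_j.\tag{7}$$
It suffices to treat $u=1$. Use $|z\cdot\xi|\le e^{z\cdot\xi}+e^{-z\cdot\xi}$ and the identity
$$\mathbb E[g(\xi)e^{\pm z\cdot\xi}]=e^{\|z\|^2/2}\,\mathbb E\,g(\xi\pm z),$$
with $g=I_jw_j$. The shift by $\pm z$ changes $w_j$ by a factor of at most $e$. By (5), it changes $t_j$ by at most 1. So the left side of (7) is at most $2e^{5/2}M_j(2\eta)\le25a_j$.

Now take the test functions of Lemma 3.3 for $a$, $s$ and an integer $T$ to be chosen. With $B$ the group of $i$, put
$$\bar f_i=\sum_{j\in B}v_j\eta_jf_i(j)/H_B.$$
Then
$$1=(f_i(i)-\bar f_i)+\bar f_i+(1-f_i(i)),\tag{8}$$
and all three terms are nonnegative. We estimate their contributions in turn. We use Gaussian integration by parts, $\mathbb E[\partial Y/\partial\xi_i]=\mathbb E[\xi_iY]$. It applies because the functions $Y$ below are locally Lipschitz, and they and their derivatives grow at most exponentially.

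*The first term.* For $k\in D(j)$, let $z^{jk}$ be the vector with entries $a_i(f_i(j)-f_i(k))$. Put $u_j=2b(D(j))$. Summing property (iii) along a directed path from $k$ to $j$ gives
$$\|z^{jk}\|\le u_j,\qquad|z_i^{jk}|\le u_j\eta_i.\tag{9}$$
Each $D(j)$ has at most $\Delta$ elements, and each job lies in at most $\Delta$ of these sets. So $\|u\|\le2\Delta\|b\|\le C\|a\|/\sqrt T$.

Let $\psi(t)=\max\{1-|t|,0\}$ and $Y_i=\sum_jf_i(j)\psi(t_j)d_j$. By (6),
$$\frac{\partial Y_i}{\partial\xi_i}=\sigma\psi(t_i)v_i\,(f_i(i)-\bar f_i)+\psi'(t_i)\frac{v_i}{H_B}\sum_{j\in B}f_i(j)d_j.\tag{10}$$
Multiply (10) by $a_i$ and sum over $i$. The left side has the same expectation as
$$\sum_ia_i\xi_iY_i=\sum_j\psi(t_j)d_j\Phi_j,\qquad\text{where }\Phi_j=\sum_ia_if_i(j)\xi_i.$$
Here $\Phi_j-\Phi_k=z^{jk}\cdot\xi$. Apply (4) to each group, and then (7) and (9). The expectation is at most $25\Delta\sum_ja_ju_j$.

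On the right side, the terms with $\psi'$ that come from a group $B$ add up to
$$\psi'\sum_{j\in B}d_j\Phi_j^B,\qquad\text{where }\Phi_j^B=\sum_{i\in B}a_iv_if_i(j)/H_B.$$
By (9), $|\Phi^B_j-\Phi^B_k|\le u_j$ for $k\in D(j)$. By (4), the total over all groups has absolute value at most $\sum_jI_jv_ju_j$. Its expectation is at most $3\sum_ja_ju_j$. We conclude that
$$\mathbb E\sum_ia_iv_i\,\psi(t_i)\,(f_i(i)-\bar f_i)\le\frac{C\|a\|^2}{\sigma\sqrt T}.\tag{11}$$

*The second term.* Let $\chi$ be the continuous function that vanishes outside $(-1,1)$ and has derivative $\mathbf 1\{|t|<\theta\}-\theta$ inside. Then $|\chi|\le\theta$. Put $\tilde Y_i=\sum_jf_i(j)\eta_jv_j\chi(t_j)$. By (6),
$$\frac{\partial\tilde Y_i}{\partial\xi_i}=\chi'(t_i)v_i\bar f_i+\sigma\chi(t_i)v_i\Big(\eta_if_i(i)-\sum_{j\in B}\frac{v_j\eta_j^2f_i(j)}{H_B}\Big).$$
The bracket lies in $[-1,1]$. So this derivative is at least $\mathbf 1\{|t_i|<\theta\}v_i\bar f_i-2\theta I_iv_i$.

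On the other hand, $\sum_ia_i\xi_i\tilde Y_i=\sum_j\eta_jv_j\chi(t_j)\Phi_j$. By property (i), the vector $(a_if_i(j))_i$ satisfies the hypotheses of (7) with $u=2^Ts$. So the expectation of this sum is at most $25\theta2^Ts\sum_j\eta_ja_j=25\theta2^T\|a\|^2$. Hence
$$\mathbb E\sum_ia_iv_i\,\mathbf 1\{|t_i|<\theta\}\,\bar f_i\le31\cdot2^T\theta\,\|a\|^2.\tag{12}$$

*The third term.* By property (ii) and $a_i\le s$,
$$\mathbb E\sum_ia_iv_iI_i\,(1-f_i(i))\le3s\sum_ia_i(1-f_i(i))\le3K\|a\|^2/T.\tag{13}$$

Finally, $M_i(\theta\eta)\le3\,\mathbb E[v_i\mathbf 1\{|t_i|<\theta\}]$, and $\psi(t)\ge1/2$ for $|t|<\theta$. Combining (8) with (11)–(13) gives
$$\sum_ia_iM_i(\theta\eta)\le C\Big(\frac1{\sigma\sqrt T}+2^T\theta\Big)\|a\|^2.$$
We may assume $C\ge1$. Take $T=\lceil(16C/\sigma)^2\rceil$ and $\theta=2^{-T}/(16C)$. □

**Proof of Proposition 5.2:** Start with $a=2\cdot\mathbf 1$ and $s=2$. Then $\eta=\mathbf 1$, and the hypotheses of Lemma 5.3 hold. Given a pair $(a,s)$ that satisfies them, put
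$$a_j'=\max\{M_j(\theta\eta),\,a_j/4\},\qquad s'=2s/\theta,\qquad\eta'=a'/s'.$$
Then $a/4\le a'\le a$, so $(\theta/8)\eta\le\eta'\le(\theta/2)\eta$. Thus $M(2\eta')\le M(\theta\eta)\le a'$, and the new pair satisfies the hypotheses. Moreover, by the lemma,
$$\|a'\|^2\le\sum_ja_jM_j(\theta\eta)+\|a\|^2/16\le\|a\|^2/4.$$

After $l$ steps we have $\eta\ge(\theta/8)^l\mathbf 1$ and $\|a\|\le2^{1-l}\sqrt n$. Therefore
$$\sum_jM_j\big((\theta/8)^l\mathbf 1\big)\le2^{1-l}n.$$
This proves the claim for $\varepsilon\le1$, with $\beta=1/\log_2(8/\theta)$. For $\varepsilon>1$ the claim is trivial. □

### 5.2 The Heaviest Block and an Exact Algorithm

**Proof of Theorem 5.1:** Let $0<\varepsilon\le1$, and put $\kappa_l=e^{l\sigma\varepsilon}$ for $l\in\mathbb Z$. Consider the convex function
$$V(\kappa)=\max_{I\text{ initial}}\big(\kappa w(I)-p(I)\big)=\sum_B\max\{\kappa w(B)-p(B),0\}.$$
Let $Q_l$ be the slope of its chord over $[\kappa_l,\kappa_{l+1}]$, and put $Z_l=Q_{l+1}-Q_{l-1}$.

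Every block contributes a nonnegative amount to $Z_l$. A block with $1/\rho(B)\in[\kappa_l,\kappa_{l+1})$ contributes its full weight. Hence
$$\sum_Bw(B)^2\le\sum_lZ_l^2,\qquad\sum_lZ_l=2w(N).$$
Only blocks with $1/\rho(B)\in(\kappa_{l-1},\kappa_{l+2})$ contribute to $Z_l$, each at most its weight. So $\mathbb EZ_l\le6n\varepsilon^\beta$ by Proposition 5.2, and $\sum_l(\mathbb EZ_l)^2\le24n^2\varepsilon^\beta$.

It remains to bound the variances. Almost everywhere, $\partial V(\kappa)/\partial\xi_j=\sigma\kappa w_j\mathbf 1\{\kappa x_j\ge1\}$. As $l$ increases, $\partial Q_l/\partial\xi_j$ is therefore first $0$. It then takes the value $\sigma w_j/(1-e^{-\sigma\varepsilon})\le2w_j/\varepsilon$ once, and it equals $\sigma w_j$ afterwards.

So $\partial Z_l/\partial\xi_j$ is nonzero for at most three values of $l$, and its absolute value is at most $2w_j/\varepsilon$. The Gaussian Poincaré inequality $\operatorname{Var}Z\le\mathbb E\|\nabla Z\|^2$ gives $\sum_l\operatorname{Var}Z_l\le12e^2n/\varepsilon^2$. Taking $\varepsilon=n^{-1/3}$ yields
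$$\mathbb E\sum_Bw(B)^2\le Cn^{2-\beta/3}.\qquad\square$$

**Corollary 5.4** *In the setting of Theorem 5.1, the following hold.*

*(i) $\mathbb E[UB-LB]\le Cn^{1-\gamma}p(N)$. If also $1\le p_j\le P$ and $\bar w(N)\ge\mu n$ with $\mu>0$, then $\mathbb E[UB/LB]\le1+CP\mu^{-2}n^{-\gamma}$.*

*(ii) Fix $\sigma$ and $W$, and suppose that every nonzero $\bar w_j$ is at least $1/W$. With probability tending to 1, every block of positive weight has at most $n^{1-\gamma/2}$ jobs. An optimal schedule is then found with $2^{O(n^{1-\gamma/2})}$ arithmetic operations.*

**Proof:** Theorem 5.1 gives $\mathbb E\max_Bw(B)\le Cn^{1-\gamma}$, which implies the first bound in (i). The second follows as in Corollary 4.3, because $\mathbb E\min\{w_j,1\}\ge\bar w_j/2$.

For (ii), with probability tending to 1 we have $\max_Bw(B)\le n^{1-3\gamma/4}$ and all $\xi_j\ge-2\sqrt{\log n}$. Let $B$ be a block of positive weight. Each of its jobs lies in $D(j)$ for some $j\in B$ of positive weight, since otherwise removing the exceptions would raise the ratio of $B$. So $|B|\le\Delta We^{2\sqrt{\log n}}\,w(B)$, which is at most $n^{1-\gamma/2}$ for large $n$.

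Solve these blocks by dynamic programming over subsets. A block of weight zero may be processed in any feasible order. □

The algorithm uses neither an embedding nor a separator, and it need not know $r$ or $\sigma$.

## 6 Limits of the Results

We now give three families of instances, with weights and processing times as in Section 4, whose blocks remain large. In this section $C$ and $c$ are absolute constants.

The first two families are grids of dimension $\nu\in\{2,3\}$. Let $\Lambda=\{1,\dots,L\}^\nu$. Each *site* $v\in\Lambda$ is a job with processing time 1. Each *bond*, or edge of the grid, is a job with processing time $P\ge1$ and weight zero that precedes its two sites. The throughput is 1, and the graph is planar when $\nu=2$. Put
$$\hat p_v=1+P\deg(v)/2,\qquad\lambda_0=1/(2+2\nu P),\qquad w_v=\lambda_0\hat p_v+\sigma\xi_v,$$
where the $\xi_v$ are now independent and uniform on $[-1,1]$, and $0<\sigma\le1/8$. We have $1/4\le\lambda_0\hat p_v\le1/2$ and $\lambda_0P/2\ge1/16$. The densities are bounded by $\phi=1/(2\sigma)$.

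For $S\subseteq\Lambda$, let $\partial S$ be the set of bonds with exactly one end in $S$. For $\lambda>0$, every maximizer consists of a set $S$ of sites and the bonds that touch it. Its value is
$$F_\lambda(S)=\sigma\xi(S)-(\lambda-\lambda_0)\hat p(S)-(\lambda P/2)\,|\partial S|.\tag{14}$$
We use the following isoperimetric inequality (Bollobás and Leader 1991):
$$|\partial S|\ge2|S|/L\qquad\text{whenever }|S|\le L^\nu/2.\tag{15}$$

**Lemma 6.1** *Suppose a stiff block contains all but a fraction $\delta$ of the sites. Then some schedule that respects a finest Sidney decomposition costs at least*
$$\big(2-O(\delta+\sigma+1/P+1/L)\big)\,z^*.$$

**Proof:** Up to factors $1\pm O(\delta+\sigma+1/P+1/L)$, the total weight is $L^\nu/2$ and the total processing time is $\nu PL^\nu$. If the bonds of the block are processed before its sites, the cost is the product of these two numbers, up to such a factor. Sweeping the grid layer by layer costs half as much. □

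### 6.1 Three Dimensions

**Theorem 6.2** *Let $\nu=3$. For every $\varepsilon>0$ there are $P$ and $\sigma>0$ such that, for all large odd $L$, the following holds with probability at least $1-\varepsilon$. One stiff block contains at least $(1-\varepsilon)L^3$ sites, and some schedule that respects a finest Sidney decomposition costs at least $(2-\varepsilon)z^*$.*

Call a finite set $A\subset\mathbb Z^3$ *solid* if $A$ and $\mathbb Z^3\setminus A$ are both connected. Let $\bar\partial A$ be its edge boundary in $\mathbb Z^3$. Let $\xi^A$ be $\xi$ with the signs reversed on $A$. The next lemma is the argument of Ding and Zhuang (2024), stated for a general function.

**Lemma 6.3** *Suppose $\Gamma(\xi)$ changes by at most $\sigma$ when one coordinate of $\xi$ changes. Let $v\in\Lambda$ and $k\ge1$. With probability at least $1-Ce^{-\sqrt k/\sigma}$, every solid $A\subseteq\Lambda$ with $v\in A$ and $|\bar\partial A|\ge k$ satisfies*
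$$\Gamma(\xi^A)-\Gamma(\xi)\le C\sqrt\sigma\,|\bar\partial A|.$$

**Proof:** We use two known results.

- Let $g$ be a field of independent standard normal variables on $\mathbb Z^3$. The supremum of $|g(A)|/|\bar\partial A|$ over the solid sets containing $v$ has finite expectation (Chalker 1983; Fisher, Fröhlich and Spencer 1984).
- Let $(Z_A)$ be a process whose increments are sub-Gaussian with scale $\sigma|A\triangle A'|^{1/2}$. With probability at least $1-2e^{-t^2}$,
$$\sup|Z_A-Z_{A'}|\le C\sigma\big(\mathbb E\sup g(A)+t\sup|A\triangle A'|^{1/2}\big).$$
This is Talagrand's comparison theorem (Vershynin 2018, Theorems 8.5.5 and 8.6.1).

Given $\xi$ outside $A\triangle A'$, the vectors $\xi^A$ and $\xi^{A'}$ have the same distribution. By the bounded differences inequality, the process $Z_A=\Gamma(\xi^A)$ therefore has the required increments.

Apply the two results to the family consisting of $\emptyset$ and the solid sets $A\ni v$ with $|\bar\partial A|\le2k$. These sets have at most $Ck^{3/2}$ sites. With $t^2=\sqrt k/\sigma$, the supremum is at most $C\sqrt\sigma\,k$. Sum the failure probabilities over $k,2k,4k,\dots$. □

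**Proof of Theorem 6.2:** Let $\lambda^\pm=\lambda_0(1\pm2L^{-5/4})$, and consider $\lambda\in[\lambda^-,\lambda^+]$. Let $\Gamma_\lambda(\xi)$ be the maximum of $F_\lambda(S)-\sigma\xi(\Lambda)/2$ over a given family of sets $S$. Unless stated otherwise, this is the family of all sets. Lemma 6.3 applies to $\Gamma_\lambda$.

Suppose $S$ attains the maximum, $\partial A\subseteq\partial S$, and $S\triangle A$ is in the family. Replacing $(\xi,S)$ by $(\xi^A,S\triangle A)$ preserves $\xi(S)-\xi(\Lambda)/2$ and removes $\partial A$ from the boundary. If also $|\bar\partial A|\le6|\partial A|$, then for large $L$,
$$\Gamma_\lambda(\xi^A)-\Gamma_\lambda(\xi)\ge\frac{\lambda P}{2}|\partial A|-L^{-5/4}|A|\ge\frac{|\bar\partial A|}{110}.\tag{16}$$
Here we used $|A|\le L|\bar\partial A|$. Take $\sigma$ so small that $C\sqrt\sigma\le1/220$ in Lemma 6.3.

The *clusters* of $S$ are the components of $S$ and of $\Lambda\setminus S$. Call a cluster a *sea* if its removal leaves no component with more than half the sites. As $L$ is odd, there is at most one sea. Put $\ell=\lceil\log^4L\rceil$.

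*Step 1. With probability tending to 1, for every $\lambda\in[\lambda^-,\lambda^+]$ and every maximizer, each cluster other than a sea has diameter less than $\ell$ in the maximum norm.*

Apply Lemma 6.3 with $k=\ell$, for all sites and for all $\lambda$ in a net of spacing $\lambda_0L^{-3}$. Between neighboring points of the net, $\Gamma_\lambda$ changes by at most $1/2$. So, with probability tending to 1, no solid set with $|\bar\partial A|\ge\ell$ satisfies (16) for any $\lambda$.

Take a cluster that is not a sea. Let $J$ be the component of its complement with more than half the sites, and put $A=\Lambda\setminus J$. Then $A$ is connected, it contains the cluster, and $\partial A=\partial J\subseteq\partial S$. If $J$ avoided the surface of $\Lambda$, it would be a large solid set with $\bar\partial J=\partial J$, and (16) would hold for it. So $J$ meets the surface, and $A$ is solid.

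Each edge of $\bar\partial A\setminus\partial A$ extends an axis-parallel line of $\Lambda$. That line either lies in $A$ or contains a bond of $\partial A$. By (15), there are at most $3|A|/L+|\partial A|\le\frac52|\partial A|$ such lines. So $|\bar\partial A|\le6|\partial A|$, and (16) forces $|\bar\partial A|<\ell$. This bounds the diameter.

*Step 2. Few sites ever lie in a small cluster.*

Let $v$ be at distance more than $\ell$ from the surface, and let $Q$ be the cube of radius $\ell$ around it. Let $S^+$ be the largest maximizer of $F_{\lambda^+}$ among the sets containing $\Lambda\setminus Q$. Let $S^-$ be the largest maximizer of $F_{\lambda^-}$ among the subsets of $Q$. Call $v$ *bad* if $v\notin S^+$ or $v\in S^-$.

In either case the corresponding cluster of $v$ lies in $Q$. Filling its holes gives a solid set that satisfies (16) for the restricted family. By Lemma 6.3, $v$ is bad with probability at most $Ce^{-1/\sigma}$.

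Now let $S$ be a maximizer for some $\lambda\in(\lambda^-,\lambda^+)$, and suppose the cluster $J$ of $v$ lies in $Q$. We show that $v$ is bad.

- Suppose $J\cap S=\emptyset$ and $E=J\cap S^+$ is nonempty. Adding $E$ to $S$ adds some processing time $\tau>0$, so $w(E)\le\lambda\tau$. The added bonds have both ends in $J$. Removing $E$ from $S^+$ therefore saves at least $\tau$, so $w(E)\ge\lambda^+\tau$. This is a contradiction.
- Suppose $J\subseteq S$ and $E=J\setminus S^-$ is nonempty. Removing $E$ from $S$ saves some $\tau>0$, so $w(E)\ge\lambda\tau$. The saved bonds are those that touch $E$ and do not touch $J\setminus E$. Adding $E$ to $S^-$ therefore costs at most $\tau$, so $w(E)\le\lambda^-\tau$. This is again a contradiction.

Fix $0<\delta\le1/4$, and take $\sigma$ small enough in terms of $\delta$. By Step 1 and Markov's inequality, the following holds for large $L$ with probability at least $1-\delta$. For all $\lambda\in(\lambda^-,\lambda^+)$, every maximizer has a sea with at least $(1-\delta)L^3$ sites. So it contains at most $\delta L^3$ sites or at least $(1-\delta)L^3$ sites.

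*Step 3. Both cases occur.*

Let $\lambda=\lambda_0(1+L^{-5/4})$. If a maximizer has at least $(1-\delta)L^3$ sites, then passing to its complement gives
$$\Gamma_\lambda(-\xi)-\Gamma_\lambda(\xi)\ge L^{7/4}/16.$$
By the bounded differences inequality, the probability of this tends to 0. In the same way, at $\lambda=\lambda_0(1-L^{-5/4})$ a maximizer has at most $\delta L^3$ sites only with probability tending to 0.

So at some breakpoint the largest maximizer gains at least $(1-2\delta)L^3$ sites at once, and these sites lie in one block. This block is almost surely stiff. Indeed, a proper initial subset of it with the same ratio must omit a site, and equality of the two ratios then has probability zero. Lemma 6.1 completes the proof. □

### 6.2 Weak Noise and Long Chains

For the planar grid with fixed $P$, Corollary 4.3 gives ratio $1+o(1)$ whenever $\phi=o(\sqrt{\log n})$. A slightly higher power of the logarithm restores the worst case. The proof uses a dyadic decomposition, as in Ajtai, Komlós and Tusnády (1984).

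**Proposition 6.4** *Let $\nu=2$, let $L$ be a power of two, and let $\sigma\le c(\log L)^{-3/2}$. With probability tending to 1, the instance is stiff and some consistent schedule costs at least $(2-O(1/P)-o(1))z^*$.*

**Proof:** Let $\rho=\rho(N)$ and $d_v=\sigma\xi_v-(\rho-\lambda_0)\hat p_v$. Then $d(\Lambda)=0$ and $\rho P/2\ge1/32$. By Hoeffding's inequality, with probability tending to 1, every dyadic square $Q$ of side $k$ has $|\xi(Q)|\le4k\sqrt{\log L}$. Since $\rho-\lambda_0=\sigma\xi(\Lambda)/\hat p(\Lambda)$, it then has $|d(Q)|\le12\sigma k\sqrt{\log L}$.

For $S\subseteq\Lambda$, let $s_Q=|S\cap Q|/|Q|$, and let $Q'$ be the parent square of $Q$. Then
$$d(S)=\sum_{Q\ne\Lambda}d(Q)\,(s_Q-s_{Q'}).$$
We have $|s_Q-s_{Q'}|\le4\min\{s_{Q'},1-s_{Q'}\}$. By (15) applied in $Q'$, this is at most $1/k$ times the number of bonds of $\partial S$ inside $Q'$. Each bond lies in at most $\log_2L$ squares. Hence $d(S)\le C\sigma(\log L)^{3/2}|\partial S|$.

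For small $c$, (14) now gives $F_\rho(S)<0$ whenever $\emptyset\ne S\ne\Lambda$. So the instance is stiff, and Lemma 6.1 applies. □

The bound on the throughput cannot be dropped either, even for in-trees.

**Example:** Let all $p_j=1$. Take $2\ell$ mutually incomparable jobs with weights uniform on $[0.3,0.4]$. Let them all precede a chain of $2\ell$ jobs with weights uniform on $[0.9,1]$. Then $\phi=10$ and $\rho(N)\ge0.6$. The first block must therefore contain a job of the chain, and hence more than half of all the jobs. □

We leave open the exact order of the critical value of $\phi$ on the planar grid, which lies between $\log^{1/2}n$ and $\log^{3/2}n$. We also do not know whether the power law of Section 5 holds for all bounded densities.
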